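# The Age–Diversity Trade-off in Federated Client Scheduling Is a Distortion-Rate Function

Claude

*Autonomous unpublished manuscript*

***Abstract*—In diversity-based federated learning (FL), the server stores the latest update of each client and schedules a subset whose average is close to that of all stored updates. Ma, Wong, and Schober proposed to minimize this diversity cost jointly with the age of information (AoI) and the uplink time. In this paper, we ask how small the diversity cost can be under a given budget for AoI and uplink time. We answer this question for Gaussian updates of any dimension and covariance. Let $C$ be the largest per-client entropy rate of a participation pattern that meets the budget, and let $D$ be the distortion-rate function of the gradient noise. With $N$ clients, every scheduler has diversity cost at least a constant times $\sqrt{D(NC+\log N+\mathcal O(1))/N}$, even if it knows all future updates. For every $R<C$, an online scheduler attains $\mathcal O(\sqrt{D(NR)/N})$, up to an exponentially small term. We compute $C$ from a soft version of the Lagrangian index. The bounds give the exact exponent for low-dimensional flat spectra and for geometric spectra, and the exact order for power-law spectra.**

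***Index Terms*—Age of information (AoI), diversity, federated learning, Lagrangian index, rate-distortion theory, vector balancing.**

## I. Introduction

In federated learning (FL), a parameter server (PS) can hear from only some of its clients in each round. Diversity-based methods [2], [3] choose these clients using a table of *representative gradients*, which holds the last update received from each client. Ma, Wong, and Schober [1] observed that this table becomes stale. They formulated a constrained Markov decision process (CMDP) whose cost combines the age of information (AoI), the uplink time, and a *diversity cost*. The latter is the distance between the average of the scheduled table entries and the weighted average of all entries.

Without the diversity cost, the CMDP is a restless bandit, and the Lagrangian index policy is asymptotically optimal over a finite horizon [1], [4]. Sharper guarantees are now available for such problems [5], but they also require a cost that is additive over the clients. With the diversity cost, only a suboptimal lookahead policy is given in [1]. This leads to a question which, to our knowledge, has not been asked: *how much diversity does a given budget of AoI and uplink time buy?*

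Two lines of work are closest to our answer. The first is random vector balancing [6]–[9]. Turner, Meka, and Rigollet [8] showed that $N$ standard Gaussian vectors in dimension $d=o(N)$ have discrepancy of order $\sqrt N\,2^{-N/d}$. That result concerns one unconstrained choice among fresh vectors. Recent online results [10] concern signs that are fixed on arrival. The second line studies the information that update *timings* can carry under an AoI constraint [11], [12]. We show that a timing capacity of this kind determines the diversity cost, although no message is sent.

The one-shot results do not extend directly, for two reasons:

- First, the table is not a fresh sample. An entry stays until its client is scheduled, so the entries that remain have been filtered by all earlier decisions.
- Second, each decision changes what is feasible later. Cancelling an error now leaves a bias in the unscheduled entries, and the AoI constraint forces the PS to schedule them soon.

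Our contributions are summarized below.

- We define the *scheduling capacity* $C(b)$ of a budget $b$ and compute it from a soft Lagrangian index (Theorem 1).
- We bound the diversity cost from below by the Gaussian distortion-rate function at rate about $NC(b)$. The bound holds for every $N$, even if all future updates are known (Theorem 2).
- We construct an online scheduler that attains every rate below $C(b)$, with constants that do not depend on the dimension or the covariance (Theorem 3).
- For low-dimensional isotropic noise, we obtain the limiting optimal value of the joint problem of [1] and the participation statistics of optimal schedulers (Corollary 2).

Section II gives the model. Section III treats the capacity and the lower bound, and Section IV presents the scheduler. Section V evaluates the bounds, and Section VI concludes. The scheduler is analyzed in the Appendix.

*Notations:* Logarithms are natural, $\log^+x=\max(\log x,0)$, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{vol}$ is Lebesgue measure.

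## II. System Model and Problem Formulation

### A. System Model

We use the system of [1] with a long-run average criterion and exactly $M$ scheduled clients per round. The law of the updates is unspecified in [1], and we take it to be Gaussian.

*1) Clients and Channels:* There are $N$ clients in finitely many classes. Class $k$ has $\alpha_kN$ clients, each of weight $p_n=w_k/N$, where $\sum_k\alpha_kw_k=1$. Let $k(n)$ be the class of client $n$. The channel states $h_t^n$ are independent across clients and rounds. In class $k$, they have a positive law $P_k$ on a finite set $\mathcal H$, and an upload takes time $y_k(h)$.

*2) Scheduling and AoI:* In round $t\ge1$, the PS chooses $\mathbf u_t\in\{0,1\}^N$ with exactly $M=zN$ ones. The AoI starts from $a_1^n=1$. It returns to $1$ after client $n$ is scheduled and otherwise grows by one. We require $a_t^n\le\beta$ at all times. We assume $1/\beta<z<1$ and $z_k\triangleq zw_k\in(0,1)$. A client in state $s=(k,a,h)$ that takes action $u$ incurs the cost
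$$c(s,u)=w_ka+\xi y_k(h)u,\qquad \xi\ge0 .$$

*3) Model Updates:* If scheduled in round $t$, client $n$ reports
$$\mathbf q_t^n=\bar{\mathbf q}+\Sigma^{1/2}(X^n+Z_t^n)\in\mathbb R^d .$$
The persistent term $X^n\sim\mathcal N(0,\omega^2I_d)$, with $\omega\ge0$, models non-IID data. The term $Z_t^n\sim\mathcal N(0,I_d)$ is the gradient noise. These vectors are independent of each other and of the channels. The table initially holds $\mathbf q_0^n$, so in round $t$ it holds $\mathbf q^n_{t-a_t^n}$. We choose coordinates such that $\Sigma$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_d>0$.

*4) Diversity Cost:* The diversity cost of [1, eq. (14)] is
$$\epsilon_t=\Big\|\sum_n\Big(\frac{u_t^n}{M}-p_n\Big)\mathbf q^n_{t-a_t^n}\Big\|=\frac{\|\Sigma^{1/2}\mathbf f_t\|}{M},$$
where
$$\mathbf f_t\triangleq\sum_n\big(u_t^n-z_{k(n)}\big)\big(X^n+Z^n_{t-a_t^n}\big).\tag{1}$$

All parameters other than $N$, $M$, $d$, $\bar{\mathbf q}$, and $\Sigma$ are fixed. We call them the *system parameters*.

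### B. Problem Formulation

As usual for a CMDP, the PS knows the statistics, including $\bar{\mathbf q}$, $\Sigma$, and the mean update of each client. An *online* scheduler also sees the tables and channels up to the current round. A *clairvoyant* scheduler additionally knows every $Z_t^n$ in advance. Both may randomize. Define
$$\bar c=\limsup_{T\to\infty}\frac1{NT}\sum_{t\le T}\sum_n\mathbb E[c(s_t^n,u_t^n)],\qquad \bar\epsilon=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[\epsilon_t].$$
We seek $\epsilon^*(b)$, the infimum of $\bar\epsilon$ over online schedulers with $\bar c\le b$.

The answer involves the distortion-rate function $D$ of $\mathcal N(0,\Sigma)$ [13]. For $r\ge0$, it is given through a *water level* $\theta\in(0,\lambda_1]$ by
$$r=\frac12\sum_i\log^+\frac{\lambda_i}{\theta},\qquad D(r)=\sum_i\min(\lambda_i,\theta).\tag{2}$$
Differentiating gives $(\log D)'=-2/\sum_i\min(1,\lambda_i/\theta)$. This lies in $[-2,0)$ and is non-decreasing in $r$. Hence $\sqrt D$ is decreasing and convex, and $D(r)\ge e^{-2r}\operatorname{tr}\Sigma$.

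## III. Scheduling Capacity and the Soft Lagrangian Index

### A. Scheduling Capacity

For a probability distribution $\nu(s,u)$, let $\nu(s)$ and $\nu_{k,a}$ be the marginals of $s$ and $(k,a)$, and set $\nu_{k,\beta+1}=0$. Let $\mathcal P$ be the set of distributions that satisfy
$$\begin{aligned}
&\text{C1: }\ \nu(k,a,h)=\nu_{k,a}P_k(h),\qquad \textstyle\sum_a\nu_{k,a}=\alpha_k,\\
&\text{C2: }\ \nu_{k,a+1}=\textstyle\sum_h\nu((k,a,h),0),\qquad 1\le a\le\beta,\\
&\text{C3: }\ \textstyle\sum_k\nu_{k,1}=z .
\end{aligned}$$
This is the polytope of the stationary linear program in [1], adapted to our constraints. That program computes $b_0\triangleq\min_{\nu\in\mathcal P}\langle c,\nu\rangle$.

**Definition 1** (Scheduling Capacity)**.** Let $\mathsf H(\nu)=-\sum_{s,u}\nu(s,u)\log\nu(u\mid s)$. For $b\ge b_0$,
$$C(b)\triangleq\max\{\mathsf H(\nu):\ \nu\in\mathcal P,\ \langle c,\nu\rangle\le b\}.$$

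Since $\mathsf H$ is continuous and concave, $C$ is concave and non-decreasing.

We call $\nu\in\mathcal P$ *interior* if $\nu(s,u)>0$ except when $a=\beta$ and $u=0$. Interior points exist. Indeed, if a client is scheduled with probability $x$ at each age below $\beta$, its participation rate runs from $1/\beta$ to $1$ as $x$ runs from $0$ to $1$. By mixing, for $b>b_0$ we have $C(b)>0$, and $C(b)$ is approached by interior points of cost less than $b$.

### B. Soft Lagrangian Index

Given $\tau\ge0$ and $\mu,\eta\in\mathbb R$, set $V_k(\beta+1)=-\infty$ and
$$V_k(a)=-\eta-\tau w_ka+\sum_hP_k(h)\log\big(e^{-\tau\xi y_k(h)-\mu}+e^{V_k(a+1)}\big).\tag{3}$$
As a function of $\eta$, $V_k(1)$ has slope at most $-1$. We fix $\eta=\eta_k(\tau,\mu)$ by the condition $V_k(1)=0$.

**Definition 2** (Soft Lagrangian Index)**.** The soft index of $s=(k,a,h)$ is $i(s)\triangleq\tau\xi y_k(h)+V_k(a+1)$. The associated policy is
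$$\pi(1\mid s)=\frac1{1+e^{i(s)+\mu}} .\tag{4}$$

If $\tau>0$ and $\log(e^x+e^y)$ is replaced by $\max(x,y)$ in (3), then $i(s)/\tau$ becomes the stationary Lagrangian index of [1]. The next result is an instance of the known duality for entropy-regularized Markov decision processes [14].

**Theorem 1.** For $b>b_0$,
$$C(b)=\min_{\tau\ge0,\ \mu\in\mathbb R}\Big\{\tau b+\mu z+\sum_k\alpha_k\eta_k(\tau,\mu)\Big\}.$$
The maximizer $\nu^*$ in Definition 1 is unique. It is the stationary distribution of (4) at the optimal multipliers.

*Proof:* Let $a^+$ be the age after action $u$. By (3) and (4),
$$\log\pi(u\mid s)=-\tau c(s,u)-\mu u-\eta_k+V_k(a^+)-\Lambda(s)$$
for a function $\Lambda$ with $\sum_hP_k(h)\Lambda(k,a,h)=V_k(a)$. Under C1 and C2, the pairs $(k,a^+)$ and $(k,a)$ have the same law, so the last two terms cancel in expectation. Therefore,
$$\mathsf H(\nu)-\tau\langle c,\nu\rangle-\mu\sum_k\nu_{k,1}=\sum_k\alpha_k\eta_k-\sum_s\nu(s)\operatorname{KL}\big(\nu(\cdot\mid s)\,\|\,\pi(\cdot\mid s)\big).$$
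Subject to C1 and C2, the right-hand side is maximized only by the stationary distribution of $\pi$. An interior point of cost less than $b$ verifies Slater's condition. Strong duality gives both claims. ∎

### C. Lower Bound on the Diversity Cost

We first bound the probability that a Gaussian vector is small.

**Lemma 1.** Let $Y$ be Gaussian with any mean and covariance $v'\Sigma$, where $v'\ge v>0$. Then $\mathbb P(\|Y\|^2\le vD(r)/e)\le e^{-r}$ for all $r\ge0$.

*Proof:* Let $\theta$ be the water level of $r$, and let $x_i=\lambda_i/\theta$. For any mean,
$$\mathbb E\big[\exp(-e\|Y\|^2/(2v\theta))\big]\le\prod_i(1+ex_i)^{-1/2}.$$
By Markov's inequality, the probability is at most $\prod_ie^{\min(1,x_i)/2}(1+ex_i)^{-1/2}$. The claim follows from (2) and $\log(1+ex)\ge\log^+x+\min(1,x)$. ∎

Let $\bar\nu_T$ be the law of $(s_t^n,u_t^n)$ when $n\le N$ and $t\le T$ are drawn uniformly. Let $\zeta=\min_k\min(z_k,1-z_k)$.

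**Theorem 2.** Consider any clairvoyant scheduler with $\bar c\le b$. Let $\nu$ be any limit point of $\bar\nu_T$, and let $J=N\mathsf H(\nu)$. Then $\nu\in\mathcal P$, $\langle c,\nu\rangle\le b$, $J\le NC(b)$, and
$$\bar\epsilon\ \ge\ \zeta\sqrt{\frac{D\big(J+\log(J+2)+2\big)}{eM}} .\tag{5}$$

*Proof:* Since $h_t^n$ is independent of $a_t^n$, the law $\bar\nu_T$ satisfies C1. It satisfies C2 and C3 up to $\mathcal O(1/T)$. This proves the first three claims.

Let $r_t$ be the least $r\ge0$ with $\epsilon_t\ge\zeta\sqrt{D(r)/(eM)}$.

First fix a deterministic schedule $\mathbf u=(\mathbf u_1,\dots,\mathbf u_T)$. Condition on all $X^n$ and on the noise with time index at most $t-2$. This determines $r_1,\dots,r_{t-1}$. At least $M$ clients have age one in round $t$, and their noise enters (1) with coefficients of magnitude at least $\zeta$. By Lemma 1 with $v=\zeta^2M$, the conditional probability that $r_t>r$ is at most $e^{-r}$. Hence, for $0<x<1$,
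$$\mathbb E\Big[\exp\Big(x\sum_{t\le T}r_t(\mathbf u)\Big)\Big]\le(1-x)^{-T}.$$

Now let $\mathbf U$ be the actual schedule, and let $p(\cdot\mid\mathbf h)$ be its law given the channel sequence. We bound the gain from selection by an entropy, as in [15]. The channels are independent of the updates, so Jensen's inequality gives
$$x\sum_{t\le T}\mathbb E[r_t]-H(\mathbf U\mid\mathbf h)\le\log\mathbb E\Big[\sum_{\mathbf u}p(\mathbf u\mid\mathbf h)e^{x\sum_tr_t(\mathbf u)}\Big]\le T\log\frac1{1-x}.$$
The channels and the past actions determine the states. By the chain rule and concavity,
$$H(\mathbf U\mid\mathbf h)\le\sum_{t,n}H(u_t^n\mid s_t^n)\le NT\,\mathsf H(\bar\nu_T).$$

Take $x=(J+1)/(J+2)$, and let $T\to\infty$ along a subsequence with $\bar\nu_T\to\nu$. Then
$$\limsup\frac1T\sum_{t\le T}\mathbb E[r_t]\le\frac{J+2}{J+1}\big(J+\log(J+2)\big)\le J+\log(J+2)+2 .$$
Since $\sqrt D$ is convex and decreasing, (5) follows from Jensen's inequality. ∎

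## IV. Capacity-achieving Online Scheduling Algorithm

In this section, we show that every rate below capacity is attainable without knowledge of the future.

**Theorem 3.** Let $b>b_0$ and $0<R<C(b)$. There are constants $K_0,\kappa_0,N_0>0$, depending only on $b$, $R$, and the system parameters, with the following property. For all $N\ge N_0$ and all $d$ and $\Sigma$, some online scheduler has $\bar c\le b$ and, in every round,
$$\mathbb E[\epsilon_t]\le K_0\sqrt{\frac{D(NR)}{N}}+e^{-\kappa_0N}\sqrt{\operatorname{tr}\Sigma}.\tag{6}$$

### A. Reduction to the Leading Coordinates

We call $\Gamma\subseteq[-\sqrt N,\sqrt N]^m$ a *target box* if it is an axis-parallel box, centered at the origin, that fills at least a fraction $e^{-NR}$ of this cube.

**Proposition 1.** Let $b$ and $R$ be as in Theorem 3. There are $\delta,\kappa>0$ such that the following holds for all large $N$, all $1\le m\le\min(d,\delta^5N)$, and every target box $\Gamma\subset\mathbb R^m$. Some online scheduler uses only the first $m$ coordinates of the updates and their means, has $\bar c\le b$, and satisfies
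$$\mathbb P\big((f_{t,1},\dots,f_{t,m})\notin\Gamma\big)\le e^{-\kappa N}\quad\text{for all }t .$$

The scheduler is given in Section IV-B, and the proposition is proved in the Appendix.

*Proof of Theorem 3:* Let $\theta$ be the water level of $NR$, and let $\theta'=\theta e^{2R/\delta^5}$. By (2), at most $\delta^5N$ eigenvalues exceed $\theta'$. Let $m$ be their number, or $m=1$ if there is none. Again by (2), the box with half-widths $\sqrt{N\min(1,\theta'/\lambda_i)}$, $i\le m$, is a target box. Apply Proposition 1, and let $\mathcal E$ be the event that the box is hit in round $t$.

The coordinates $i>m$ of the updates are independent of the schedule, so $\mathbb E[f_{t,i}^2]\le(1+\omega^2)N$ for these $i$. Therefore,
$$\mathbb E\big[\|\Sigma^{1/2}\mathbf f_t\|^2\mathbb 1_{\mathcal E}\big]\le(1+\omega^2)N\sum_i\min(\lambda_i,\theta')\le(1+\omega^2)e^{2R/\delta^5}N\,D(NR).$$
This gives the first term of (6).

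For any schedule, $\|\Sigma^{1/2}\mathbf f_t\|$ is at most the sum of $\|\Sigma^{1/2}X^n\|$ and $\|\Sigma^{1/2}Z^n_{t'}\|$ over all $n$ and $t-\beta\le t'<t$. This sum has $L^2$ norm at most $(\omega+\beta)N\sqrt{\operatorname{tr}\Sigma}$. The Cauchy–Schwarz inequality on the complement of $\mathcal E$ gives the second term. ∎

### B. Per-round Decision Rule

In this subsection and in the Appendix, all vectors are truncated to their first $m$ coordinates. Fix an interior $\nu$ with $\langle c,\nu\rangle<b$ and $\mathsf H(\nu)>R$. We first take $\delta$ small and then take $N$ large. Constants in $\mathcal O(\cdot)$ depend only on $\nu$ and the system parameters, and in particular not on $\delta$. Set
$$\ell=2\lfloor\delta N/2\rfloor,\qquad\Delta=\delta^2N .$$

The idea is as follows. Most clients supply entropy, so that their possible sums nearly hit a large set of points. A small *reserve* of clients with fresh noise then steers the total into this set. We allow only decisions that leave the rest of the table nearly unbiased.

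*1) Planning Stage:* Choose integers $n_{k,a}=N\nu_{k,a}+\mathcal O(1)$ with $\sum_kn_{k,1}=M$, $\sum_an_{k,a}=\alpha_kN$, and $n_{k,\beta+1}=0$. In every round, class $k$ will have $n_{k,a}$ clients of age $a$, and exactly $n_{k,a}-n_{k,a+1}$ of them will be scheduled. This schedules $M$ clients and preserves the counts.

In round 1, we assign virtual ages with these counts. We relabel the initial noise of a client of virtual age $a$ as $Z^n_{1-a}$ and complete the noise to an i.i.d. array. True ages never exceed virtual ages, so we work with the latter.

*2) Cells:* In each round, the clients are partitioned into the following *cells*:

- The *reserve* $\mathcal R$ consists of $2\ell$ clients of class 1 and age one, paired in index order. One client of each pair is scheduled. We encode this choice by $\sigma\in\{\pm1\}^\ell$.
- The *held-over cell* $\mathcal W$ consists of the $\ell$ unscheduled members of the previous reserve. All of them are scheduled.
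- The *regular cell* $(k,a)$ consists of the other clients of class $k$ and age $a$. Its quota is what remains of $n_{k,a}-n_{k,a+1}$.

In round 1, $\mathcal R$ and $\mathcal W$ are chosen by index among the class-1 clients of virtual ages one and two, respectively.

Let $\phi_n=(X^n,Z^n_{t-a_t^n})\in\mathbb R^{2m}$. For a set $\mathcal A$ of clients, let $\phi(\mathcal A)=(X(\mathcal A),Z(\mathcal A))$ be the sum of the $\phi_n$ over $\mathcal A$. Let $\mathcal A^+$ and $\mathcal A^-$ be the scheduled and unscheduled parts of $\mathcal A$.

*3) Deployment Stage:* The PS runs Algorithm 1 in each round. Ties and free choices are resolved by fixed rules.

> **Algorithm 1** Online Scheduling in Round $t$
>
> 1. Let $\mathcal A$ be the set of class-1 clients of age one. If $t>1$, choose $\mathcal R\subset\mathcal A$ to minimize $\|X(\mathcal R)-\frac{2\ell}{|\mathcal A|}X(\mathcal A)\|$.
> 2. Let $\mathcal S$ be the set of $\sigma$ with $\|X(\mathcal R^+)-\frac12X(\mathcal R)\|\le\Delta$. Let $\sigma^0$ minimize this norm.
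> 3. Split each regular cell into *blocks* by channel state. Divide its quota into block quotas $0\le M_{\mathcal B}\le|\mathcal B|$ that minimize $\sum_{\mathcal B}|M_{\mathcal B}-N\nu(s_{\mathcal B},1)|$, where $s_{\mathcal B}$ is the state of block $\mathcal B$.
> 4. Let $\mathcal F\subset\{0,1\}^N$ be the set of selections of regular clients that meet all block quotas. Let $\mathcal F'\subseteq\mathcal F$ contain those with $\|\phi(\mathcal B^+)-\frac{M_{\mathcal B}}{|\mathcal B|}\phi(\mathcal B)\|\le\Delta$ for every non-empty block.
> 5. If some $(\mathbf v,\sigma)\in\mathcal F'\times\mathcal S$ gives $\mathbf f_t\in\Gamma$, use it. Otherwise, use $\sigma^0$ and any $\mathbf v\in\mathcal F'$, or any $\mathbf v\in\mathcal F$ if $\mathcal F'$ is empty.

## V. Performance Evaluation and Comparison

In this section, we evaluate the bounds analytically. Our baseline is $\epsilon_0=\sqrt{\operatorname{tr}\Sigma/N}$. By (1), this is the order of the diversity cost of every scheduler that ignores the updates, including the diversity-agnostic Lagrangian index policy of [1].

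*1) Effect of the Spectrum:*

**Corollary 1.** Fix $b>b_0$ and let $N\to\infty$.

(a) If $\Sigma\propto I_d$ with $d\to\infty$ and $d=o(N)$, then $\log(\epsilon_0/\epsilon^*(b))\sim NC(b)/d$.

(b) If $\lambda_i=e^{-\gamma i}$ with fixed $\gamma>0$ and $d\ge N$, then $\log(\epsilon_0/\epsilon^*(b))\sim\sqrt{\gamma NC(b)}$.

(c) If $\lambda_i=i^{-\gamma}$ with fixed $\gamma>1$ and $d\ge N$, then $\epsilon^*(b)=\Theta(N^{-\gamma/2})$.

The same statements hold for clairvoyant schedulers.

*Proof:* Let $r=\Theta(N)$. By (2), we have $D(r)=e^{-2r/d}\operatorname{tr}\Sigma$ in (a), $\log D(r)\sim-2\sqrt{\gamma r}$ in (b), and $D(r)=\Theta(N^{1-\gamma})$ in (c). In each case, the last term of (6) is negligible. Apply Theorems 2 and 3, letting $R\uparrow C(b)$ in (a) and (b). ∎

Part (a) has the form of the one-shot law of [8], with $\log2$ replaced by $C(b)$. It holds indefinitely on a table that is only partly refreshed. Parts (b) and (c) allow the model to have far more parameters than there are clients. None of the three answers depends on the heterogeneity level $\omega$.

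*2) The Joint Problem:* The long-run objective of [1], per client, is $\bar c+\rho\bar\epsilon$ for a weight $\rho\ge0$.

**Corollary 2.** Consider the setting of Corollary 1(a).

(a) Suppose that $\frac dN\log(\rho\epsilon_0)\to R$, where $0<R<\max_bC(b)$. Then the optimal value of $\bar c+\rho\bar\epsilon$ converges to
$$b(R)\triangleq\min\{\langle c,\nu\rangle:\ \nu\in\mathcal P,\ \mathsf H(\nu)\ge R\}.$$

(b) Suppose that a sequence of schedulers has $\bar c\le b$ and $\log(\epsilon_0/\bar\epsilon)\sim NC(b)/d$. For each $N$, let $\nu_N$ be any limit point of $\bar\nu_T$. Then $\nu_N\to\nu^*$.

*Proof:* (a) If $b>b(R)$, then $C(b)>R$ by concavity, and $\rho\epsilon^*(b)\to0$ by Corollary 1(a). If $b_0\le b<b(R)$, then $C(b)<R$, and $\rho\epsilon^*(b)\to\infty$ by Theorem 2. No scheduler has $\bar c<b_0$.

(b) Inequality (5) forces $\mathsf H(\nu_N)\to C(b)$. The claim follows from compactness and the uniqueness in Theorem 1. ∎

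Thus, the diversity term adds a single entropy constraint to the linear program of [1]. Moreover, an optimal scheduler must select clients with the logistic frequencies (4). The soft index therefore describes every scheduler that attains the optimal exponent, even a deterministic one.

*3) The Value of a Small AoI Slack:* Take one class and $\xi=0$. Policy (4) then ignores the channel. Let $G\in\{1,\dots,\beta\}$ be the time between two participations, so that $\mathbb E[G]=1/z$. The entropy rate is $zH(G)$, and the average AoI is $(1+1/z)/2+z\operatorname{Var}(G)/2$. Hence,
$$C(b)=z\max\big\{H(G):\ \mathbb E[G]=1/z,\ \operatorname{Var}(G)\le(2b-1-1/z)/z\big\}.$$

If $1/z$ is an integer, then $b_0$ is attained by round robin, and $C(b_0)=0$. Theorem 2 then gives $\epsilon^*(b_0)=\Theta(\epsilon_0)$ for every $\Sigma$. For a power-law spectrum, any fixed slack in the average AoI therefore lowers the optimal diversity cost from $\Theta(N^{-1/2})$ to $\Theta(N^{-\gamma/2})$.

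For example, let $z=1/2$ and $\beta=3$. The optimal law of $G$ is $(x,1-2x,x)$ with $x=\min(2b-3,1/3)$. Raising the average AoI from $1.5$ to $1.55$ gives $C\approx0.32$, which is about 58% of the largest possible value $\frac12\log3$.

## VI. Conclusion

In this paper, we characterized the trade-off among AoI, uplink time, and diversity for Gaussian updates. The budget enters only through the scheduling capacity, and the noise covariance enters only through its distortion-rate function. Knowledge of future updates does not increase the attainable rate.

The model assumes stationary updates with known statistics. The results concern the diversity cost of [1], and we make no claim about training accuracy. The multiplicative constants in (5) and (6) do not match, and the last term of (6) can dominate when $d$ is bounded. Step 5 of Algorithm 1 is an exhaustive search, and we leave open which rates can be attained in polynomial time.

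## Appendix

In this Appendix, we prove Proposition 1. Lemma 2 has a failure probability small enough for a union bound over all possible tables, which removes the dependence on past decisions. Lemma 3 analyzes the reserve. Lemmas 4 and 5 show that no bias accumulates. Tracking the volume covered by subset sums is an idea of Lueker [7]. We use standard facts on Gaussian concentration, nets, and Sudakov's inequality from [16].

**Lemma 2.** Let $\Gamma$ be a target box, and let $\mathcal F\subseteq\{0,1\}^N$ be a fixed set with $|\mathcal F|\ge e^{N(R+\delta)}$. Let the $m\times N$ matrix $\mathbf G$ have independent Gaussian entries with unit variance and arbitrary means. With probability at least $1-e^{-N/\delta}$, every $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F'|\ge|\mathcal F|/2$ satisfies
$$\operatorname{vol}\Big(\bigcup_{\mathbf v\in\mathcal F'}(\Gamma+\mathbf G\mathbf v)\Big)\ge\frac18(\delta^2N)^{m/2}e^{-\delta^2N}.\tag{7}$$

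*Proof:* Let $Q=\lceil\delta^{-3}\rceil$. We first show that at most $e^{\delta N}$ points of $\{0,1\}^N$ lie within distance $\delta\sqrt N$ of any affine subspace of dimension at most $Q$.

The projections of these points onto the subspace lie in a ball of radius $\sqrt N/2$. This ball is covered by $(1+1/\delta)^Q$ balls of radius $\delta\sqrt N$. Two of the points whose projections share a small ball differ in at most $16\delta^2N$ coordinates. So their number is at most $(1+1/\delta)^Q\sum_{j\le16\delta^2N}\binom Nj$, which is at most $e^{\delta N}$ for small $\delta$ and large $N$.

Let $\chi$ be the fraction of pairs $(\mathbf v,\mathbf v')\in\mathcal F^2$ with $\mathbf G(\mathbf v-\mathbf v')\in2\Gamma$. Set
$$p=\operatorname{vol}(2\Gamma)\,(2\pi\delta^2N)^{-m/2}\ge e^{-NR}.$$
Draw $Q$ independent uniform pairs $(\mathbf v_j,\mathbf v_j')$. Let $\varrho_j$ be the distance from $\mathbf v_j-\mathbf v_j'$ to the span of the earlier differences. Given the pairs and the images of the earlier differences, $\mathbf G(\mathbf v_j-\mathbf v_j')$ is Gaussian with covariance $\varrho_j^2I_m$. If $\varrho_j\ge\delta\sqrt N$, it lies in $2\Gamma$ with probability at most $p$.

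By the counting bound, $\varrho_j<\delta\sqrt N$ has probability at most $e^{\delta N}/|\mathcal F|\le p$, given $\mathbf v_j'$ and the earlier pairs. Hence,
$$\mathbb E[\chi^Q]\le\mathbb E\Big[\prod_{j\le Q}\big(p+\mathbb 1(\varrho_j<\delta\sqrt N)\big)\Big]\le(2p)^Q .$$
By Markov's inequality, $\chi\le2pe^{\delta^2N}$ except with probability $e^{-Q\delta^2N}\le e^{-N/\delta}$.

Finally, let $F$ be the sum of the indicator functions of the boxes in (7). Then $\int F=|\mathcal F'|\operatorname{vol}\Gamma$ and $\int F^2\le\chi|\mathcal F|^2\operatorname{vol}\Gamma$. By the Cauchy–Schwarz inequality, the union has volume at least $\operatorname{vol}(\Gamma)/(4\chi)$. This gives (7), since $\sqrt{2\pi}>2$. ∎

The next lemma uses the following theorem of Neeman [17]. Let $U_1,\dots,U_j$ be jointly Gaussian standard vectors in $\mathbb R^m$, with $\mathbb E[U_iU_{i'}^{\mathrm T}]=\rho_{ii'}I_m$ and all $\rho_{ii'}\ge0$. For measurable sets $A_i$, the probability that $U_i\in A_i$ for all $i$ does not decrease when each $A_i$ is replaced by the half-space $\{x_1\le t_i\}$ of the same Gaussian measure.

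**Lemma 3.** There is an absolute constant $c_0>0$ such that the following holds for all large even $\ell$ and all $m$. Let $\mathcal S\subseteq\{\pm1\}^\ell$ with $|\mathcal S|\ge2^{\ell-1}$. For each $\sigma\in\mathcal S$, let $\Omega_\sigma\subseteq\mathbb R^m$ have standard Gaussian measure at least $e^{-c_0\ell}$. If $Y_1,\dots,Y_\ell$ are independent standard Gaussian vectors, then
$$\mathbb P\Big(\ell^{-1/2}\sum_i\sigma_iY_i\notin\Omega_\sigma\text{ for all }\sigma\in\mathcal S\Big)\le e^{-c_0\ell}.$$

*Proof:* Some $\mathcal S'\subseteq\mathcal S$ with at least $2^{\ell/2-1}$ elements is constant on the first $\ell/2$ coordinates. Its elements have non-negative inner products. Apply Neeman's theorem to the complements of $\Omega_\sigma$, $\sigma\in\mathcal S'$. The thresholds of the half-spaces are at most $\sqrt{2c_0\ell}$. So the probability is at most $\mathbb P(\Psi\le\sqrt{2c_0\ell})$, where
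$$\Psi=\max_{\sigma\in\mathcal S'}\ell^{-1/2}\langle\sigma,\mathbf y\rangle,\qquad\mathbf y\sim\mathcal N(0,I_\ell).$$

Greedy packing gives exponentially many elements of $\mathcal S'$ at pairwise Hamming distance at least $\ell/8$. By Sudakov's inequality, $\mathbb E[\Psi]\ge c_1\sqrt\ell$ for an absolute constant $c_1>0$. Since $\Psi$ is 1-Lipschitz in $\mathbf y$, Gaussian concentration proves the claim with $c_0=c_1^2/8$. ∎

We now turn to Algorithm 1. Let $K=3(\omega+\sqrt\beta)$. We call round $t$ *good* if the following conditions hold.

- **G1.** For each block $\mathcal B$ with channel state $h$ in a regular cell $\mathcal A$ of class $k$, we have $\big||\mathcal B|-P_k(h)|\mathcal A|\big|\le\delta N$.
- **G2.** The matrix with columns $X^n$, and the matrix with columns $Z^n_{t'}$ for all $n$ and $t-\beta\le t'<t$, have operator norm at most $K\sqrt N$.
- **G3.** The following have norm at most $\Delta$: the $X$-sum of each class, the $Z$-sum of each cell of age one, and $Z(\mathcal R^-)$ under the choice $\sigma^0$. If $t=1$, so does $\phi(\mathcal A)$ for every cell $\mathcal A$.
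- **G4.** For each block as in G1, $\|\phi(\mathcal B)-P_k(h)\phi(\mathcal A)\|\le\Delta$.
- **G5.** If $|\mathcal F|\ge e^{N(R+\delta)}$, the conclusion of Lemma 2 holds for $\mathcal F$ and the matrix with columns $X^n+Z^n_{t-a_t^n}$.

**Lemma 4.** There is $\kappa_1>0$ such that each round is good with probability at least $1-e^{-\kappa_1N}$. In a good round, the following hold.

(a) The cost per client is at most $\langle c,\nu\rangle+\mathcal O(\delta)$, and $|\mathcal F|\ge e^{N(R+\delta)}$.

(b) We have $|\mathcal F'|\ge|\mathcal F|/2$ and $|\mathcal S|\ge2^{\ell-1}$. The minimum in Step 1 is at most $\Delta$.

(c) For each regular cell $\mathcal A$, there is $\pi_{\mathcal A}\in[\pi_0,1]$ such that every $\mathbf v\in\mathcal F'$ gives
$$\phi(\mathcal A^+)=\pi_{\mathcal A}\phi(\mathcal A)+\mathcal O(\Delta).\tag{8}$$
Here, $\pi_0\in(0,1/2]$ depends only on $\nu$.

*Proof:* We bound the failure probability of each condition. The cells do not depend on the current channels, so G1 follows from Hoeffding's inequality. Condition G2 is the standard norm bound for Gaussian matrices.

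For G3, the cells and $\sigma^0$ are determined without using the noise $Z_{t-1}^n$, and the cells are deterministic if $t=1$. Hence, each listed vector is conditionally a centered Gaussian vector of dimension at most $2m$, with variances $\mathcal O(N)$. Since $\sqrt{Nm}\le\sqrt\delta\,\Delta$, Gaussian concentration applies.

For G4, condition on the cells and on a table that satisfies the norm bounds of G2. For a unit vector $\mathbf x$, we have $\sum_n\langle\mathbf x,\phi_n\rangle^2\le4K^2N$. By Hoeffding's inequality, the deviation in direction $\mathbf x$ exceeds $\Delta/2$ with probability at most $2e^{-\delta^4N/(8K^2)}$. A $\frac12$-net of the sphere has at most $5^{2m}\le e^{4\delta^5N}$ points, so a union bound applies.

For G5, specify for each client its age, its channel state, and whether it is regular. This determines $\mathcal F$ and which noise vectors are in the table. There are at most $(2\beta|\mathcal H|)^N$ specifications. Apply Lemma 2 to each of them, conditionally on the $X^n$. The total failure probability is at most $(2\beta|\mathcal H|)^Ne^{-N/\delta}\le e^{-N}$.

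(a) By G1, we have $|\mathcal B|=N\nu(s_{\mathcal B})+\mathcal O(\delta N)$ and $M_{\mathcal B}=N\nu(s_{\mathcal B},1)+\mathcal O(\delta N)$. This gives the cost bound. Also, $|\mathcal F|=\prod_{\mathcal B}\binom{|\mathcal B|}{M_{\mathcal B}}$. By Stirling's formula, $\frac1N\log|\mathcal F|$ is arbitrarily close to $\mathsf H(\nu)>R$ for small $\delta$ and large $N$.

(b) By G2, $\sum_n\|\phi_n\|^2\le2K^2Nm\le\Delta^2/2$. Consider a uniformly random subset of given size, or a random choice of one client from each pair. In both cases, the mean squared deviation of the selected sum from its expectation is at most the sum of the squared norms of the candidates. Markov's inequality gives all three claims, after summing over the blocks for the first.

(c) Let $\pi_{\mathcal A}=\sum_hP_k(h)M_{\mathcal B}/|\mathcal B|$, where $\mathcal B$ is the block of $\mathcal A$ with channel state $h$. Step 4 and G4 give (8). Moreover, $M_{\mathcal B}/|\mathcal B|=\nu(1\mid s_{\mathcal B})+\mathcal O(\delta)$, which is bounded away from zero because $\nu$ is interior. ∎

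Fix an integer $L\ge\beta$ with $(1-\pi_0)^L\le\delta^2$ and $(1-z_1)^L\le\delta^2$. It does not depend on $N$.

**Lemma 5** (Stability of the Table)**.** If all rounds from $\max(1,t-2L)$ to $t$ are good, then $\phi(\mathcal A)=\mathcal O(\Delta)$ for every cell $\mathcal A$ of round $t$.

*Proof:* By Lemma 4(b), the decision in a good round lies in $\mathcal F'\times\mathcal S$, whether or not the search in Step 5 succeeds. Let $t_1=\max(1,t-L)$. We treat three kinds of sums.

First, fix a class, and let $S_j$ be the sum of $\|X(\mathcal A)\|$ over its cells in round $j$. The $X$-part of (8) also holds for the reserve, with $\pi_{\mathcal R}=1/2$, and for the held-over cell, with $\pi_{\mathcal W}=1$. The cells of age at least two in round $j+1$ are the non-empty sets $\mathcal A^-$, and
$$X(\mathcal A^-)=(1-\pi_{\mathcal A})X(\mathcal A)+\mathcal O(\Delta).$$
By G3, $\sum_{\mathcal A}X(\mathcal A)=\mathcal O(\Delta)$. So the clients of this class with age one in round $j+1$ have the $X$-sum
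$$\sum_{\mathcal A}X(\mathcal A^+)=\sum_{\mathcal A}(\pi_{\mathcal A}-\pi_0)X(\mathcal A)+\mathcal O(\Delta).$$
Splitting off the new reserve adds at most $2\Delta$ to the sum of norms. Therefore,
$$S_{j+1}\le(1-\pi_0)S_j+\mathcal O(\Delta).$$
We have $S_j=\mathcal O(N)$ in any good round by G2, and $S_1=\mathcal O(\Delta)$ if round 1 is good. By the choice of $L$, it follows that $S_j=\mathcal O(\Delta)$ for $t_1\le j\le t$.

Second, (8) gives $\|Z(\mathcal A^-)\|\le\|Z(\mathcal A)\|+\mathcal O(\Delta)$ for regular cells. Each regular cell descends in fewer than $\beta$ steps from a regular cell of age one or of round 1. By G3, its $Z$-sum is $\mathcal O(\Delta)$ in rounds $t_1,\dots,t$. The same holds for the reserve, directly by G3.

Third, let $W_j$ be the $Z$-sum of the held-over cell in round $j$. Then $W_{j+1}$ equals $Z(\mathcal R^-)$ of round $j$. Substituting the preceding bounds into (1) gives
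$$\mathbf f_j=(1-z_1)W_j-W_{j+1}+\mathcal O(\Delta),\qquad t_1\le j<t .$$
If the search succeeds, then $\|\mathbf f_j\|\le\sqrt{Nm}\le\Delta$. If it fails, then $\sigma^0$ is used, and $\|W_{j+1}\|\le\Delta$ by G3. In both cases,
$$\|W_{j+1}\|\le(1-z_1)\|W_j\|+\mathcal O(\Delta).$$
We have $W_{t_1}=\mathcal O(N)$ by G2, and $W_{t_1}=\mathcal O(\Delta)$ if $t_1=1$. Hence, $W_t=\mathcal O(\Delta)$. ∎

We can now combine these lemmas.

*Proof of Proposition 1:* The cost per client is bounded in every round. Hence, Lemma 4 gives $\bar c\le b$ for small $\delta$ and large $N$.

Fix $t$. Let $(n_i,n_i')$ be the reserve pairs, where $\sigma_i=1$ means that $n_i$ is scheduled. Define
$$Y_i=(Z_{t-1}^{n_i}-Z_{t-1}^{n_i'})/\sqrt2 .$$
Let $\mathcal G$ be the $\sigma$-field generated by the $X^n$, the channels up to round $t$, the noise with time index at most $t-2$, the noise $Z_{t-1}^n$ outside the reserve, and the pair sums $Z_{t-1}^{n_i}+Z_{t-1}^{n_i'}$. The reserve is chosen without using any $Z_{t-1}^n$. Hence, the $Y_i$ are independent standard Gaussian vectors, independent of $\mathcal G$.

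For a decision $(\mathbf v,\sigma)$, equation (1) reads
$$\mathbf f_t=\mathbf f^{\rm reg}(\mathbf v)+\mathbf o(\sigma)+\frac1{\sqrt2}\sum_i\sigma_iY_i,$$
where $\mathbf f^{\rm reg}(\mathbf v)$ is the contribution of the regular clients and
$$\mathbf o(\sigma)=(1-z_1)\big(X(\mathcal W)+Z(\mathcal W)\big)+X(\mathcal R^+)-z_1X(\mathcal R)+\big(\tfrac12-z_1\big)Z(\mathcal R).$$
Thus, the search succeeds if and only if, for some $\sigma\in\mathcal S$, the vector $\frac1{\sqrt2}\sum_i\sigma_iY_i$ lies in
$$\Omega_\sigma=\bigcup_{\mathbf v\in\mathcal F'}\big(\Gamma-\mathbf f^{\rm reg}(\mathbf v)-\mathbf o(\sigma)\big).$$
The set $\mathcal S$ and the sets $\Omega_\sigma$ are $\mathcal G$-measurable. Let $\mathcal D\in\mathcal G$ be the event that $|\mathcal S|\ge2^{\ell-1}$ and that every $\Omega_\sigma$ with $\sigma\in\mathcal S$ has measure at least $e^{-c_0\ell}$ under $\mathcal N(0,\frac\ell2I_m)$. On $\mathcal D$, Lemma 3, applied after rescaling, bounds the conditional failure probability by $e^{-c_0\ell}$.

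It remains to show that $\mathcal D$ holds when all rounds from $\max(1,t-2L)$ to $t$ are good. The bound on $|\mathcal S|$ is Lemma 4(b). Each $\Omega_\sigma$ is a reflected translate of the union in (7), so by G5 and Lemma 4 it satisfies the same volume bound. By Lemma 5 and (8), it lies within distance $\mathcal O(\Delta)$ of the origin. The Gaussian density is $(\pi\ell)^{-m/2}e^{-\|\mathbf x\|^2/\ell}$, and $\delta N/2\le\ell\le\delta N$. Hence, the measure of $\Omega_\sigma$ is at least
$$\frac18\Big(\frac\delta\pi\Big)^{m/2}e^{-\delta^2N-\mathcal O(\delta^3N)}\ge e^{-2\delta^2N}\ge e^{-c_0\ell},$$
where we used $m\le\delta^5N$ and the smallness of $\delta$. We conclude that
$$\mathbb P(\mathbf f_t\notin\Gamma)\le(2L+1)e^{-\kappa_1N}+e^{-c_0\ell},$$
uniformly in $t$, $m$, and $\Gamma$. ∎
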